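# Three criteria suffice: linear bilevel programs without coupling constraints as projections of efficient sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fülöp showed that the feasible set of a linear bilevel program without coupling constraints is the efficient set of a linear program with $r+2$ criteria, where $r$ is the rank of the leader's constraint matrix. We prove that three criteria suffice for every $r$ if additional variables are allowed, and that two suffice if the leader's feasible decisions are bounded. The reformulation projects exactly onto the feasible set, has linearly many variables and inequalities, and is computable in polynomial time from rational data. We also determine the least number of criteria for every feasible instance. With at most one additional variable, the worst-case number is exactly $r+1$.

*Keywords:* bilevel programming; multiobjective programming; extended formulations; computational complexity

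## 1. Introduction

We ask how many criteria are needed to pass from one of the following two problems to the other. The first is the optimistic linear bilevel programming problem

$$\max_{x=(x^1,x^2)} \ d^Tx, \ \text{ where } x^2 \text{ solves} \tag{1.1}$$

$$\max_{x^2} \ c^Tx^2 \tag{1.2}$$

$$\text{s.t.}\ \ A_1x^1+A_2x^2\le b. \tag{1.3}$$

The leader chooses $x^1\in\mathbb R^{n_1}$ and the follower responds with $x^2\in\mathbb R^{n_2}$. There are no coupling constraints, that is, all $m$ constraints belong to the follower's problem. Put $n=n_1+n_2$, $A=[A_1,A_2]$, $P=\{x\mid Ax\le b\}$ and $r=\operatorname{rank}A_1$. The feasible set $S$ consists of the points $x\in P$ for which $x^2$ is an optimal response to $x^1$. The set of the leader's feasible decisions is

$$X=\{x^1\mid (x^1,x^2)\in S \text{ for some } x^2\}.$$

For the second problem, take a polyhedron $Q$ and a matrix $C$ with $k\ge1$ rows, and consider the multicriteria problem

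$$\max\ Cq\ \text{ s.t. }\ q\in Q. \tag{1.4}$$

Its efficient set $E(Q,C)$ consists of those $\bar q\in Q$ for which $q\in Q$ and $Cq\ge C\bar q$ imply $Cq=C\bar q$. A point is efficient if and only if it maximizes over $Q$ some combination of the criteria with positive weights [10]. Linear optimization over the efficient set is the problem

$$\max\ \bar d^Tq\ \text{ s.t. }\ q\in E(Q,C). \tag{1.5}$$

Let $Q\subseteq\mathbb R^n\times\mathbb R^p$, and let $\pi$ be the projection onto the first factor. We call (1.4) a *representation* of a set $Y\subseteq\mathbb R^n$, with $k$ criteria and $p$ additional variables, if $\pi(E(Q,C))=Y$. A representation of $S$ turns (1.1)-(1.3) into a problem (1.5) for all objectives $d$ at once.

Bard [2] and Ünlü [18] tried to solve (1.1)-(1.3) by taking the objectives of the two players as two criteria. This fails in general, since the bilevel optimum need not be efficient for them [14]. Fülöp [7] obtained a correct reformulation with $Q=P$ and $r+2$ criteria, and deduced that (1.5) is NP-hard. Löhne [13] announced that one criterion can be saved by passing to a vector linear program, where the ordering cone need not be the nonnegative orthant. For nonlinear problems, see Fliege and Vicente [6], who use a nonconvex cone, and Eichfelder [5]. In all the linear reformulations known to us, the number of criteria grows with $r$.

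Two other lines of work are close to ours. Basu, Ryan and Sankaranarayanan [3] characterized the projections of linear bilevel feasible sets, with coupling constraints allowed, as finite unions of polyhedra. Sugishita and Carvalho [17], and independently Ketkov and Prokopyev [11], proved that linear bilevel programming is NP-hard with a single leader variable. Their reductions preserve the answer to a decision problem, whereas our aim is to reproduce the whole feasible set of an arbitrary instance.

Section 2 contains the main result: $S$ always has a representation with three criteria, $4m$ inequalities and $n_2+m+1$ additional variables. If $X$ is bounded, two criteria are enough. Thus a problem with bounded $X$ does have an exact bicriteria reformulation of small size, although in a larger space and with other criteria than those of [2,18].

In Section 3, we find the least number of criteria for every instance with $S\ne\emptyset$. In particular, three criteria are sometimes necessary. Section 4 explains the role of the additional variables: with none or with one, $r+1$ criteria are sufficient and, in the worst case, necessary. In Section 5, we turn to the converse direction. Every efficient set of a linear problem can be represented with three criteria, or by a bilevel problem with two leader variables. For a bounded polyhedron, two criteria or one leader variable suffice.

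## 2. A reformulation of the bilevel problem with three criteria

Write $\sigma(x)=\sigma(x^1,x^2)=b-A_1x^1-A_2x^2$ for the slack vector, and $e$ for a vector of ones. Let $U$ be the finite set of vertices of the follower's dual polyhedron $\{u\ge0\mid A_2^Tu=c\}$. This polyhedron contains no line, so a dual optimum, when it exists, is attained in $U$. Linear programming duality gives

$$S=\{x\in P\mid u^T\sigma(x)=0\ \text{ for some } u\in U\}. \tag{2.1}$$

In particular, $S$ is a union of faces of $P$. Fix a number $K>0$ such that $u\le Ke$ for all $u\in U$.

The weights of our criteria will select a set of tight constraints. For this we use a form of the Klee–Minty cube [12]. That a single parameter can select exponentially many vertices goes back to Murty [15] and Goldfarb [9], and was shown for the Klee–Minty cube by Gärtner et al. [8]. In a similar spirit, the single leader variable of [17] runs through all 0-1 vectors. We need a quantitative version of this phenomenon.

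For $w\in\mathbb R^l$ and $s\in\mathbb R$, let

$$\theta(w)=\sum_{j=1}^l w_j,\qquad g(w)=\sum_{j=1}^l3^jw_j,\qquad \beta_j(w,s)=3^js-2\sum_{i<j}w_i-w_j,$$

and define the cone

$$W_l=\{(w,s)\mid w_j\ge0,\ \beta_j(w,s)\ge0,\ j=1,\dots,l\}.$$

The inequalities $w\ge0$ and $\beta_l\ge0$ imply $0\le\theta(w)\le3^ls$ on $W_l$.

**Lemma 2.1:** *For every $I\subseteq\{1,\dots,l\}$ there is a vector $w^I$ with $(w^I,1)\in W_l$, $w^I_j=0$ for $j\in I$ and $w^I_j\ge1$ for $j\notin I$, such that the number $\tau=\theta(w^I)$ satisfies $g(w^I)=\tau^2$ and*

$$g(w)-2\tau\theta(w)+\tau^2s\ \ge\ \sum_{j\in I}w_j\qquad\text{for all }(w,s)\in W_l. \tag{2.2}$$

**Proof:** Define $\bar w=w^I$ recursively. With $t_0=0$ and $t_j=\bar w_1+\dots+\bar w_j$, put $\bar w_j=0$ for $j\in I$ and $\bar w_j=3^j-2t_{j-1}$ for $j\notin I$. Then $t_j$ equals $t_{j-1}$ or $3^j-t_{j-1}$, so $0\le t_j\le3^j$ by induction.

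Let $\bar\beta_j=\beta_j(\bar w,1)$. We have $\bar w_j+\bar\beta_j=3^j-2t_{j-1}\ge1$. Hence $\bar w_j=0$ and $\bar\beta_j\ge1$ for $j\in I$, while $\bar w_j\ge1$ and $\bar\beta_j=0$ for $j\notin I$.

Expanding the products gives the identity

$$\sum_{j=1}^l\bigl(\bar w_j\beta_j(w,s)+\bar\beta_jw_j\bigr)=s\,g(\bar w)+g(w)-2\theta(\bar w)\theta(w),$$

because every product $\bar w_iw_j$ occurs on the left with total coefficient $-2$. At $(w,s)=(\bar w,1)$ the left side vanishes, so $g(\bar w)=\tau^2$. On $W_l$ all terms on the left are nonnegative, and their sum is at least $\sum_{j\in I}w_j$. This proves (2.2). ∎

We now define the multicriteria problem. Let $Q$ be the set of the points $q=(x,y,w,s)\in\mathbb R^n\times\mathbb R^{n_2}\times\mathbb R^m\times\mathbb R$ satisfying the $4m$ inequalities

$$Ax\le b,\qquad b-A_1x^1-A_2y\le w,\qquad (w,s)\in W_m. \tag{2.3}$$

The criteria are

$$f_1=c^T(x^2-y)-K\bigl(g(w)+\theta(w)-s\bigr),\qquad f_2=\theta(w),\qquad f_3=-s. \tag{2.4}$$

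The vector $y$ is a second copy of the follower's decision. The cube restricts only this copy, so $x^2$ is always free to be an optimal response. Subtracting $c^Ty$ allows a whole face of $S$ to be optimal for one choice of weights. The constant $K$ acts as an exact penalty parameter, a device familiar in bilevel programming [1].

**Proposition 2.1:** *Consider any problem (1.1)-(1.3).*

*(a) The problem defined by (2.3) and (2.4) is a representation of $S$ with three criteria.*

*(b) If $X$ is bounded, there is a number $M$ such that fixing $s=M$ and deleting $f_3$ gives a representation of $S$ with two criteria.*

*(c) For rational data, a representation as in (a), and under the assumption of (b) a representation as in (b), can be constructed in polynomial time.*

**Proof:** (a) Let $(x,y,w,s)$ be efficient. The vector $x^2$ occurs in (2.3) only through $Ax\le b$, and in (2.4) only through the term $c^Tx^2$ of $f_1$. If the follower had a better response to $x^1$, substituting it for $x^2$ would preserve feasibility, increase $f_1$ and leave $f_2,f_3$ unchanged. Hence $x\in S$.

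Conversely, let $\bar x\in S$. Take any optimal response $\bar y$ to $\bar x^1$, for example $\bar x^2$, and any $\bar s$ with $\sigma(\bar x^1,\bar y)\le\bar se$. Put

$$I=\{j\mid\sigma_j(\bar x^1,\bar y)=0\},\qquad \tau=\theta(w^I),\qquad \bar q=(\bar x,\bar y,\bar sw^I,\bar s).$$

By Lemma 2.1, $\bar q\in Q$. Since $\tau\ge0$, all three weights in

$$\begin{aligned}\Phi&=f_1+K(2\tau+1)f_2+K(\tau^2+1)f_3\\&=c^T(x^2-y)-K\bigl(g(w)-2\tau\theta(w)+\tau^2s\bigr)\end{aligned} \tag{2.5}$$

are positive. From $c^T\bar x^2=c^T\bar y$ and $g(w^I)=\tau^2$ we get $\Phi(\bar q)=0$.

By (2.1) applied to $(\bar x^1,\bar y)$, some $u\in U$ vanishes outside $I$. Every point of $Q$ satisfies $A_2x^2\le b-A_1x^1\le A_2y+w$, and therefore

$$c^T(x^2-y)=u^TA_2(x^2-y)\le u^Tw\le K\sum_{j\in I}w_j. \tag{2.6}$$

Together with (2.2), this gives $\Phi\le0$ on $Q$. Thus $\bar q$ maximizes $\Phi$ and is efficient.

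(b) When $s$ is fixed, the term $Ks$ in $f_1$ is a constant and may be dropped. The first part of the proof of (a) is unchanged. The second part also remains valid, since $f_3$ is now constant, provided that we can always take $\bar s=M$. So we need an $M$ such that every $x^1\in X$ has an optimal response $y$ with $\sigma(x^1,y)\le Me$.

The set of optimal responses contains a minimal face of the follower's polyhedron. Hence it contains a basic solution

$$y_{J'}=H^{-1}(b-A_1x^1)_J,\qquad y_j=0\ \ (j\notin J'), \tag{2.7}$$

where $H$ is a nonsingular submatrix of $A_2$ with row set $J$ and column set $J'$. (If $A_2=0$, take $y=0$.) There are finitely many affine maps of the form (2.7), and $X$ is bounded. So $M$ exists.

(c) We use the usual determinant estimates; compare [4]. Multiplying $c$ and the rows of $[A,b]$ by positive integers does not change $S$, so assume that these data are integral. Hadamard's inequality yields, in polynomial time, an integer $\Delta\ge1$ that bounds the absolute values of all subdeterminants of

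$$\begin{bmatrix}A_1&A_2&b\\0&c^T&0\end{bmatrix}.$$

By Cramer's rule we may take $K=\Delta$.

Suppose that $X$ is bounded. On a nonempty face of $P$ contained in $S$, each coordinate of $x^1$ is bounded. Each of its two extreme values is therefore attained on an entire minimal face of $P$. Every minimal face contains a point with coordinates in $[-\Delta,\Delta]$, so $\|x^1\|_\infty\le\Delta$ on $X$. It follows that $\|b-A_1x^1\|_\infty\le(n_1+1)\Delta^2$, and (2.7) gives $\|y\|_\infty\le n_2(n_1+1)\Delta^3$. We may thus take $M=(n_1+1)(n_2^2+1)\Delta^4$. ∎

**Corollary 2.1:** *Let (1.5) be defined by (2.3), (2.4) and $\bar d^Tq=d^Tx$. Then (1.1)-(1.3) and (1.5) have the same optimal value, finite or infinite. The optimal solutions of (1.1)-(1.3) are exactly the projections of those of (1.5). If $X$ is bounded, the same holds for the bicriteria problem of Proposition 2.1(b).*

No data-dependent constant is needed if one accepts a fourth criterion. Indeed, replace $f_1$ by the two criteria $c^T(x^2-y)$ and $s-g(w)-\theta(w)$. The proof of (a) still applies, and $K$ now appears only in the weights.

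The next statement sharpens the hardness result of [7]. NP-hardness for two criteria can also be deduced from [11,17] and Proposition 4.1 below. Our construction gives a short direct proof.

**Proposition 2.2:** *Problem (1.5) is strongly NP-hard for two criteria and a bounded polyhedron.*

**Proof:** Take a graph on $\{1,\dots,\nu\}$ with neighbourhoods $\Gamma(i)$ and independence number $\alpha$. Let the leader maximize and the follower minimize $e^Tx^2$, subject to

$$0\le x^1\le e,\qquad x^2\ge0,\qquad x^2_i\ge x^1_i-\sum_{j\in\Gamma(i)}x^1_j\quad(i=1,\dots,\nu). \tag{2.8}$$

The leader receives $\sum_i\max\{0,\,x^1_i-\sum_{j\in\Gamma(i)}x^1_j\}$. This convex function attains its maximum at a 0-1 vector, where it counts the selected vertices with no selected neighbour. The optimal value is therefore $\alpha$.

Apply Proposition 2.1(b), where $K=1$ and $M=\nu$ are admissible. Add the constraints $y\ge0$. They make the polyhedron bounded, and they do not affect the proof, since they do not involve $x^2$ and hold at $\bar q$.

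Finally, introduce variables defined by $s_0=M$, $s_j=3s_{j-1}$ and $g_{m+1}=0$, $g_j=3(w_j+g_{j+1})$ for $j=1,\dots,m$. Replace $3^jM$ by $s_j$ and $g(w)$ by $g_1$. The resulting problem has optimal value $\alpha$, and its data are integers of absolute value at most $\max\{3,\nu\}$. ∎

## 3. The least number of criteria

Assume $S\neq\emptyset$. Let $F_1,\dots,F_N$ be the maximal ones among the faces of $P$ contained in $S$. By (2.1), their union is $S$. A face of $P$ that meets the relative interior of a convex subset of $P$ contains that subset. This has two consequences:

(i) every convex subset of $S$ lies in a single $F_j$;

(ii) a relative interior point of $F_j$ lies in no $F_i$ with $i\ne j$.

Let $\operatorname{rec}$ denote the recession cone, and put

$$D=\bigcap_{j=1}^N\operatorname{rec}F_j.$$

Then $S+D=S$. We call $F_j$ *exceptional* if $\operatorname{rec}F_j\ne D$. The following lemma expresses the fact that a bicriteria efficient frontier has only two ends.

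**Lemma 3.1:** *Let (1.4) have two criteria and a nonempty efficient set $E$, and let $D_0=\{h\in\operatorname{rec}Q\mid Ch=0\}$. There are a polytope $B$ and possibly empty polyhedra $G_1,G_2\subseteq E$ such that*

$$E+D_0=E,\qquad E\subseteq(B+D_0)\cup G_1\cup G_2. \tag{3.1}$$

*For rational data, $G_1$ and $G_2$ can be computed in polynomial time.*

**Proof:** The first relation holds because adding an element of $D_0$ preserves feasibility and the criterion values.

Let $\varphi_\lambda(q)=(\lambda,1-\lambda)Cq$, and let $G(\lambda)$ be the set of maximizers of $\varphi_\lambda$ over $Q$. Then $E$ is the union of the sets $G(\lambda)$ with $0<\lambda<1$. The function $\varphi_\lambda$ is bounded above on $Q$ exactly when the dual linear program is feasible. The $\lambda\in[0,1]$ with this property therefore form a closed interval $[\lambda_1,\lambda_2]$, whose endpoints are found by linear programming. Put $G_i=G(\lambda_i)$ if $0<\lambda_i<1$, and $G_i=\emptyset$ otherwise.

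Write $Q=B+\operatorname{rec}Q$ with a polytope $B$. Let $\lambda_1<\lambda<\lambda_2$ and $q_0+h\in G(\lambda)$, where $q_0\in B$ and $h\in\operatorname{rec}Q$. Optimality gives $\varphi_\lambda(h)\ge0$, while $\varphi_{\lambda_1}(h)\le0$ and $\varphi_{\lambda_2}(h)\le0$. Since $\varphi_\lambda(h)$ is affine in $\lambda$, it vanishes identically. Hence $h\in D_0$. ∎

**Proposition 3.1:** *Let $S\ne\emptyset$. The least number of criteria in a representation of $S$, with any number of additional variables, is*

*(a) one, if $N=1$;*

*(b) two, if $N\ge2$ and at most two of the faces $F_j$ are exceptional;*

*(c) three, if at least three of them are exceptional.*

*In every case the minimum is attained by a representation with at most $6m+4$ inequalities and $O(n+m)$ variables.*

**Proof:** If $N=1$, take $Q=F_1$ and the zero criterion. Conversely, the efficient set for one criterion is convex, so by (i) one criterion is possible only if $N=1$.

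Suppose next that $S$ has a bicriteria representation and $N\ge2$. Apply Lemma 3.1. Let $h\in\pi(D_0)$, and let $x$ be a relative interior point of $F_j$. The ray $\{x+th\mid t\ge0\}$ lies in $S$, and hence in $F_j$ by (i) and (ii). This shows that $\pi(D_0)\subseteq D$.

By (i), we may number the faces so that $\pi(G_1)\cup\pi(G_2)\subseteq F_1\cup F_2$. For $j\ge3$, it follows from (3.1) and (ii) that the relative interior of $F_j$ lies in the polyhedron $\pi(B)+D$. Then so does $F_j$, and $\operatorname{rec}F_j=D$. Thus at most two faces are exceptional. Together with Proposition 2.1(a), this proves (c).

It remains to construct a bicriteria representation in case (b). Number the faces so that $F_j=B_j+D$ with a polytope $B_j$ for every $j\ge3$. Choose $M>0$ with $\sigma(x)\le Me$ on all these polytopes. We shall cover the $B_j$ as in Section 2, and attach $F_1$ and $F_2$ to the two ends of the frontier.

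Let $I_j$ be the set of constraints that are tight on all of $F_j$. By (2.1), applied to a relative interior point of $F_j$, some $u^j\in U$ vanishes outside $I_j$. Let $a^j\in\{0,1\}^m$ have its zeros exactly on $I_j$. For $w\in\mathbb R^{m+1}$, let $\hat w$ consist of the first $m$ coordinates. Consider the polyhedron $Q'$ of the points $(x,y,w,z_1,z_2)$ with

$$Ax\le b,\quad \sigma(x^1,y)\le\hat w+z_1a^1+z_2a^2,\quad (w,M)\in W_{m+1},\quad z_1,z_2\ge0.$$

Put $\omega=3^{m+1}$ and

$$\Psi_\tau=c^T(x^2-y)-K\bigl(g(w)-2\tau\theta(w)\bigr)-mK\bigl((\tau+1)z_1+(\omega+1-\tau)z_2\bigr).$$

Take $\Psi_{-2}$ and $\Psi_{\omega+2}$ as criteria, and let $S'$ be the projection of the efficient set onto $x$. Replacing $x^2$ by a better response would improve both criteria, so $S'\subseteq S$.

Each $\Psi_\tau$ with $-1\le\tau\le\omega+1$ is a positive combination of the criteria, so its maximizers are efficient. As in (2.6), every point of $Q'$ satisfies, for all $j$,

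$$c^T(x^2-y)\le K\sum_{i\in I_j}w_i+z_1(u^j)^Ta^1+z_2(u^j)^Ta^2. \tag{3.2}$$

Here the coefficients of $z_1$ and $z_2$ are at most $mK$, and $(u^j)^Ta^j=0$. We use (3.2) in three ways.

For $j\ge3$, apply Lemma 2.1 with $l=m+1$ and $I=I_j$. Then $0\le\tau\le\omega$, and (2.2) and (3.2) give $\Psi_\tau\le K\tau^2M$ on $Q'$. For any $x\in B_j$, the choice $y=x^2$, $w=Mw^{I_j}$, $z_1=z_2=0$ is feasible and gives equality. Hence $B_j\subseteq S'$.

For $j=1$, inequality (3.2) and $w\ge0$ give $\Psi_{-1}\le0$ on $Q'$. For any $x\in F_1$, the choice $y=x^2$, $w=0$, $z_1=\|\sigma(x)\|_\infty$, $z_2=0$ is feasible and gives equality. Hence $F_1\subseteq S'$.

For $j=2$, apply Lemma 2.1 with $l=m+1$ and $I=\{1,\dots,m\}$. Its proof gives $w^I=(0,\dots,0,\omega)$ and $\tau=\omega$. From (2.2), (3.2) and $\theta(w)\le\omega M$ we obtain $\Psi_{\omega+1}\le K(\omega^2+2\omega)M$ on $Q'$. For any $x\in F_2$, the choice $y=x^2$, $w=Mw^I$, $z_1=0$, $z_2=\|\sigma(x)\|_\infty$ is feasible and gives equality. Hence $F_2\subseteq S'$.

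Consequently $S'+D=S$. Add a vector $\tilde x\in\mathbb R^n$ that does not enter the criteria, with the constraint $\tilde x-x\in D$. The projection of the new efficient set onto $\tilde x$ is $S$. The cone $D$ is given by $Ah\le0$ and $(Ah)_i\ge0$ for $i\in I_1\cup\dots\cup I_N$. This adds at most $2m$ inequalities to the $4m+4$ of $Q'$. ∎

Case (c) occurs already for $r=2$. Let the follower maximize a scalar $x^2$ subject to $x^2\le0$, $x^2\le x^1_1$ and $x^2\le x^1_2$. Then $S$ consists of the three facets of a simplicial cone, $D=\{0\}$, and all three facets are exceptional.

The number of inequalities in our representations is optimal up to a constant factor in the worst case. A polyhedron given by $m'$ inequalities has at most $2^{m'}$ nonempty faces, and an efficient set is a union of faces. By (i) and (ii), any representation of $S$ therefore has $m'\ge\log_2N$. For the constraints $-e\le x^1\le e$, $x^2\ge x^1$, $x^2\ge-x^1$ and $c=-e$, we have $N=2^{m/4}$.

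There is also a computational obstacle to removing the third criterion, even if only the optimal value is to be preserved. It comes from the hardness of recognizing unbounded bilevel problems, which is due to Rodrigues et al. [16]. We include a short argument for the case we need.

**Proposition 3.2:** *For rational data, deciding whether the optimal value of (1.5) is $+\infty$ takes polynomial time for two criteria, and is NP-hard for three. Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm transforms every problem (1.1)-(1.3) into a bicriteria problem (1.5) with the same finite or infinite optimal value.*

**Proof:** For two criteria, the efficient set is nonempty exactly when $Q\ne\emptyset$ and some $\varphi_\lambda$ with $0<\lambda<1$ is bounded above on $Q$. This is checked by linear programming, as in Lemma 3.1. In that case, by (3.1), the value is $+\infty$ exactly when $\bar d^Tq$ is unbounded above on one of $D_0$, $G_1$, $G_2$. These are three more linear programs.

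In (2.8), give the leader a further variable $\xi$ and replace $x^1\le e$ by $x^1\le\xi e$. For a given integer $\kappa$, let the leader maximize $e^Tx^2-\kappa\xi$. The best value for fixed $\xi\ge0$ is $(\alpha-\kappa)\xi$. So the problem is unbounded exactly when $\alpha>\kappa$, which is NP-hard to decide. This proves the last assertion and, by Corollary 2.1, the hardness for three criteria. ∎

## 4. Reformulations with at most one additional variable

We return to the setting of [7], where the space is not enlarged. Let $\bar A_1$ consist of $r$ linearly independent rows of $A_1$. For $u\in U$, define $\mu(u)\in\mathbb R^r$ by $u^TA_1=\mu(u)^T\bar A_1$, and take a number $L$ larger than all $\|\mu(u)\|_\infty$. Let

$$C=\begin{bmatrix}\bar A_1&0\\-Le^T\bar A_1&c^T\end{bmatrix}. \tag{4.1}$$

This merges the last two criteria of [7]. It gives the number of criteria announced in [13], but with the usual componentwise order.

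**Proposition 4.1:** *The matrix (4.1), which has $r+1$ rows, satisfies $E(P,C)=S$.*

**Proof:** If $x\in P\setminus S$, a better response to $x^1$ increases the last criterion and leaves the others unchanged. So $x$ is not efficient.

If $\bar x\in S$, choose $u\in U$ with $u^T\sigma(\bar x)=0$. Then $\bar x$ maximizes over $P$ the function

$$u^TAx=(\mu(u)+Le)^T\bar A_1x^1+\bigl(c^Tx^2-Le^T\bar A_1x^1\bigr),$$

which is a positive combination of the criteria. ∎

**Proposition 4.2:** *For every $r\ge1$ there is a problem (1.1)-(1.3), with bounded $P$ and $\operatorname{rank}A_1=r$, such that every representation of $S$ with at most one additional variable has at least $r+1$ criteria.*

**Proof:** Let $n_1=r$, $n_2=1$ and $c=1$, so that the follower maximizes the last coordinate. We use the Euclidean norm. Choose a finite set $\mathcal A$ of unit vectors, so dense in the unit sphere that

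$$P=\{x\mid a^Tx\le1\ \text{ for all }a\in\mathcal A\}$$

lies in the ball $\|x\|^2\le26/25$. Since $P$ is bounded, $\operatorname{rank}A_1=r$. If the constraint $a$ is tight at $x\in P$, then

$$\|x-a\|^2=\|x\|^2-1\le1/25. \tag{4.2}$$

No interior point of $P$ belongs to $S$.

Consider the interior point $o=(0,\dots,0,1/2)$. For $h\ne0$ with $h_n\ge0$, let $x(h)$ be the point where the ray from $o$ in direction $h$ leaves $P$. Its last coordinate is at least $1/2$. By (4.2), a constraint $a$ that is tight there has $a_n>0$, so $x(h)\in S$. Also $\|x(h)-o\|\ge1/2$.

Suppose that $(Q,C)$ represents $S$ with $k\le r$ criteria and $p\le1$. Adding a variable fixed at zero if necessary, we may assume $p=1$. Write $C=[C_1,\gamma]$ with $\gamma\in\mathbb R^k$. We use the fact that a point of $Q$ is efficient if it has the same criterion vector as an efficient point.

Assume first that $\gamma=0$. The point $o$ lies between $x(h)$ and $x(-h)$ for any $h\ne0$ with $h_n=0$, so it belongs to the convex set $\pi(Q)$. Since $k<n$, there is an $h'\ne0$ with $C_1h'=0$ and $h'_n\ge0$. A point of $Q$ over $o$ then has the same criterion vector as an efficient point over $x(h')$. Hence $o\in S$, a contradiction.

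Assume now that $\gamma\ne0$. The subspace $\{h\mid C_1h\in\mathbb R\gamma\}$ has dimension at least $n-(k-1)\ge2$. It therefore contains nonzero orthogonal vectors $h,h'$ with $h_n=0$ and $h'_n\ge0$. The three points $x(h)$, $x(-h)$, $x(h')$ have pairwise distances at least $\sqrt2/2>2/5$. By (4.2), no two of them share a tight constraint. So the open segments joining them lie in the interior of $P$.

Choose an efficient point over each of the three. Their criterion vectors lie on the line $C_1o+\mathbb R\gamma$. Either two of these vectors coincide, or one lies strictly between the other two. In both cases, a point strictly between two of the chosen efficient points is efficient. Its projection belongs to $S$ and to the interior of $P$, again a contradiction. ∎

**Corollary 4.1:** *Consider the problems (1.1)-(1.3) with bounded $X$ and $\operatorname{rank}A_1=r\ge1$, and allow at most $p$ additional variables and any number of inequalities. The worst-case number of criteria needed to represent $S$ is $r+1$ for $p\le1$, and two for $p\ge2$.*

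**Proof:** The case $p\le1$ is settled by Propositions 4.1 and 4.2. For $p\ge2$, take the bicriteria representation $(Q,C)$ of Proposition 2.1(b). The polyhedron $\{(\pi(q),Cq)\mid q\in Q\}$, with its last two coordinates as criteria, also represents $S$. One criterion is not enough, since $S$ need not be convex. ∎

## 5. A bilevel reformulation with two leader variables

The construction of Section 2 also reduces the number of leader variables. Consider the bilevel problem in which the leader chooses $(t,s)\in\mathbb R^2$ and the follower solves

$$\max_{x,y,w}\ f_1\ \text{ s.t. (2.3) and }\ \theta(w)=t. \tag{5.1}$$

**Proposition 5.1:** *For an $\bar x\in\mathbb R^n$, we have $\bar x\in S$ if and only if $\bar x$ is the $x$-part of an optimal solution of (5.1) for some $(t,s)$. If $X$ is bounded, this remains true when $s$ is fixed at the number $M$ of Proposition 2.1(b), so that the leader has a single variable.*

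**Proof:** At an optimal solution of (5.1), $x^2$ is an optimal response to $x^1$, since otherwise $f_1$ could be increased.

Conversely, for $\bar x\in S$ take the point $\bar q$ from the proof of Proposition 2.1, and let the leader choose $s=\bar s$ and $t=\bar s\tau$. The point $\bar q$ maximizes the function $\Phi$ of (2.5) over $Q$. On the feasible set of (5.1), $\Phi-f_1$ is constant. So $\bar q$ yields an optimal solution of (5.1). ∎

Finally, we start from an arbitrary linear multicriteria problem, with a polyhedron $\bar P=\{v\mid\bar Av\le\bar b\}$ given by $\bar m$ inequalities and a criterion matrix $\bar C$ with $k$ rows.

**Corollary 5.1:** *The set $E(\bar P,\bar C)$ has a representation with three criteria and $4(2\bar m+k)$ inequalities. It is also a projection of the feasible set of a problem (1.1)-(1.3) with two leader variables. If $\bar P$ is bounded, two criteria and one leader variable, respectively, are sufficient. For rational data, all these problems can be constructed in polynomial time.*

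**Proof:** Consider the bilevel problem in which the follower maximizes $e^T\bar Cx^2$ subject to

$$\bar Ax^1\le\bar b,\qquad\bar Ax^2\le\bar b,\qquad\bar Cx^1\le\bar Cx^2.$$

By [7, Proposition 3.1], the projection of its feasible set onto $x^2$ is $E(\bar P,\bar C)$. This problem has $2\bar m+k$ constraints, and $X\subseteq\bar P$. Apply Propositions 2.1 and 5.1. ∎
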